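# Online Worker Scheduling with Unknown Quality: Constant Backlog and a Near-Optimal Utility Gap for Independent Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mobile CrowdSourcing (MCS) platform assigns tasks to workers whose quality is unknown and whose resources are limited both per slot and in the long run. For this problem, Wang et al. (2025) give a utility gap $O(1/V)$ with backlog $O(V)$, using a search over all allocations of a slot. In this article, we study how the gap depends on the number $m$ of workers. We assume that task parameters and per-slot capacities lie in fixed ranges, and that $O(m)$ tasks arrive per slot on average. When the tasks within a slot are independent, for example Poisson, we give a polynomial-time learning algorithm with long-run gap $O(\sqrt m\log^{3/2}m)$. It keeps each worker's backlog within one slot's capacity and meets the platform budget in every slot. When slots are i.i.d. but their tasks may be correlated, a second polynomial-time algorithm has backlog $O(V)$ per worker and gap $O(m/V+\sqrt m\log^{3/2}m)$. These exponents are optimal in the worst case. Average backlog $V$ per worker forces a gap $\Omega(\sqrt m/V)$ for independent tasks and $\Omega(m/V)$ for correlated ones. Whatever the backlog, no polynomial-time scheduler reaches gap $m^{1/2-\delta}$ in polynomially many slots unless NP = RP.

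**Additional Key Words and Phrases:** Mobile crowdsourcing, unknown worker quality, utility–backlog trade-off, generalized assignment, hardness of approximation

## 1 Introduction

Spatiotemporal MCS systems collect data by paying mobile workers to perform sensing tasks. The profit of a task depends on the resources invested and on the worker's quality, which the platform learns only by hiring that worker. Each worker can supply a limited amount in one slot and a smaller amount on average, and the platform has a budget of its own.

Wang et al. [1] formulated this problem and treated it by Lyapunov optimization. Their main guarantee (Theorems 5.2 and 5.3 of [1]) is a long-term utility gap of order $B'/V$ with virtual queues of size $O(V)$. Here $V$ is a control parameter, and $B'$ is the drift constant plus the error of a Markov approximation. The queues measure how far the budgets are overdrawn.

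Three challenges remain when there are many workers. First, the drift constant contains one term per queue, so it generally grows at least linearly with $m$. A constant backlog then guarantees nothing better than a constant loss per worker. Second, the problem in each slot is NP-hard, and the running time in [1] is proportional to the number of feasible allocations. Third, learning is analyzed separately. Theorem 5.4 of [1] concerns the quality of the first worker selected in each slot, and does not bound the utility.

We address these challenges by letting each worker decide how to divide its resources before deciding which tasks receive them. The second decision is a bipartite matching. We prove that the value of this matching changes by only about $\sqrt m$ when the workers' decisions, or a set of independent tasks, are resampled. Each worker can therefore follow its own regular spending cycle, and the matching absorbs the randomness.

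Assume fixed parameter ranges and $O(m)$ expected tasks per slot. Our contributions are as follows.

- For independent tasks, we remove the control parameter. In polynomial time, and without knowing the quality or task distributions, we obtain average gap $O(\sqrt m\log^{3/2}m+m\sqrt{\log(mT)/T})$ after $T$ slots. No cumulative budget is ever exceeded, and a worker's backlog never exceeds its per-slot capacity (Theorems 5.5 and 5.6).
- For i.i.d. slots with arbitrary correlation inside a slot, we obtain the same bound plus $O(m/V)$, with backlog $O(V)$ per worker and in polynomial time (Theorem 5.7).
- We prove that the exponent $1/2$ is optimal in the worst case, both for schedulers with constant backlog and, unless NP = RP, for efficient schedulers with any backlog. The term $m/V$ is necessary for correlated tasks (Theorems 6.2 and 6.3).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 gives the algorithms, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 concludes.

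## 2 Related Works

### 2.1 Scheduling with Unknown Quality

Gao et al. [2] treat budgeted worker recruitment as a combinatorial bandit. Agrawal and Devanur [3] and Liu et al. [4] obtain regret of order $\sqrt T$, up to logarithms, for linear bandits with budgets. These two algorithms optimize over the available actions in each round, which is NP-hard here, and they do not give a constant backlog. Expected profit in our model depends on the whole quality distribution, so we use the stochastically dominant confidence bounds of Chen et al. [5].

### 2.2 Scheduling with Long-term Constraints

The $[O(1/V),O(V)]$ trade-off is the standard guarantee of drift-plus-penalty [6]. Berry and Gallager [7] and Neely [8] establish sharper trade-offs under additional regularity, for a fixed system as $V$ grows. Chen et al. [9] study gradually replenished resources and use an inventory of $\tilde O(\sqrt T)$ for general distributions.

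Closer to our regime, Zhang et al. [10] obtain an $O(1/\sqrt m)$ gap per arm for heterogeneous weakly coupled Markov decision processes. Like them, we follow a relaxed plan and truncate it. Their model has known parameters, finite state spaces and a fixed number of coupling constraints. In ours, every task is a coupling constraint, and tasks come from a continuum.

The one-slot problem is a form of generalized assignment. Configuration linear programs give the ratio $1-1/e$ [11], and slightly more [12]. The general problem is APX-hard [13], so general-purpose solvers cannot guarantee a vanishing relative loss.

Our analysis uses the dual-potential method for empirical optimal transport, in the form given by Hundrieser et al. [14]. Their theorem assumes continuous costs, whereas minimum resource requirements make our weights discontinuous. Lemma 5.2 supplies the covering bound needed in this case. Its volume argument is in the spirit of the classical bounds for convex functions [15].

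### 2.3 Comparison Analysis

Table 1 compares the guarantees for fixed parameter ranges and $O(m)$ tasks. When the optimum is of order $m$, Algorithm 1 attains a $1-\tilde O(m^{-1/2})$ fraction of it.

**Table 1. Long-run guarantees.**

| Method | Computation | Backlog per worker | Gap per slot |
|---|---|---|---|
| Wang et al. [1] | searches all allocations | $O(V)$ | $O(B'/V)$ |
| Drift-plus-penalty with a general assignment solver [6, 11] | polynomial | $O(V)$ | $O(m/V)$ plus a constant fraction of the optimum |
| Algorithm 1, independent tasks | polynomial | at most $b_i$ | $\tilde O(\sqrt m)$ |
| Algorithm 2, i.i.d. slots | polynomial | $O(V)$ | $O(m/V)+\tilde O(\sqrt m)$ |

## 3 System Model and Problem Formulation

### 3.1 System Model

We use the model of [1], with explicit parameter ranges. Fix $\bar\alpha,\bar\beta,\tau>0$ and $b\ge1$. Throughout, $C$ denotes a constant that depends only on these four numbers and may change from line to line.

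There are $m\ge2$ workers. In slot $t$, the platform sees a finite multiset $A_t$ of tasks
$$a=(\alpha,\beta,r)\in[0,\bar\alpha]\times[0,\bar\beta]\times[1,b].$$
All $A_t$ have the same unknown law, and $n=m+\mathbb E|A_t|$ is finite.

If worker $i$ gives $R$ units of resource to task $a$, the platform pays $\tau R$. It earns $\alpha\log(1+\beta q_i^tR)$ if $R\ge r$, and nothing otherwise. The utility $U_t$ is total earnings minus total payments.

The quality vectors $q^t\in[0,1]^m$ are i.i.d. and independent of the tasks. The distribution function $F_i$ of $q_i^t$ is unknown, and $q_i^t$ is observed after the slot if worker $i$ performed a task. Write
$$\varphi_F(x)=\int\log(1+qx)\,dF(q),\qquad W=\max\{1,\bar\alpha\log(1+\bar\beta b)\}.$$

We consider two arrival models.

- **Independent tasks.** Each $A_t$ is a Poisson point process, or is produced by finitely many independent sources that each release at most one task. Different slots may be arbitrarily dependent.
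- **I.i.d. slots.** The sets $A_t$ are independent. Tasks within a slot may be arbitrarily dependent.

The Poisson arrivals simulated in [1] belong to both models.

### 3.2 Constraints of Our Problem

Let $x_i^t$ be the resource spent by worker $i$ in slot $t$, and let $x_0^t=\sum_{i\ge1}x_i^t$. The short-term constraints are
$$\text{each task has at most one worker},\qquad x_i^t\le b_i\quad(1\le i\le m),\tag{1}$$
where $b_i\le b$. The long-term constraints are
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E x_i^t\le B_i\qquad(0\le i\le m).\tag{2}$$
Thus $\tau B_0$ is the platform's budget. The budgets are positive, and we may assume $B_i\le b_i$ for $i\ge1$ and $B_0\le mb$. As in [1], the backlogs are
$$Q_i(1)=0,\qquad Q_i(t+1)=(Q_i(t)+x_i^t-B_i)_+ .$$

### 3.3 Problem Definition

A *feasible rule* is a randomized allocation for one slot that sees the task set, may depend on the $F_i$, obeys (1), and has $\mathbb Ex_i\le B_i$ for all $i\ge0$. Let $U_{OPT}$ be the supremum of expected utility over feasible rules.

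This is the optimal long-term utility under (1) and (2). A feasible rule can be repeated in every slot. Conversely, the decision of a feasible policy in a uniformly random slot of $\{1,\dots,T\}$ becomes a feasible rule if we idle with probability $o(1)$.

**Problem 1.** Schedule online, subject to (1) and (2), so that both the backlogs and
$$\mathrm{Gap}(T)=U_{OPT}-\frac1T\sum_{t\le T}\mathbb EU_t$$
are small.

## 4 Online Worker Scheduling Framework

### 4.1 Overview

Section 4.2 rewrites an allocation as a choice of offers followed by a matching. Section 4.3 makes each worker's offers regular in time. Section 4.4 estimates quality, and Section 4.5 assembles the algorithms.

### 4.2 Problem Transformation

An *offer* $o=(i,R)$, with $1\le R\le b_i$, proposes $R$ units of worker $i$ for one task. A *pattern* $P$ of worker $i$ is a multiset of its offers with total size $|P|\le b_i$. It contains at most $b$ offers, and we identify it with its vector of multiplicities.

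Given distribution functions $G_i$ on $[0,1]$ and prices $\lambda_i\ge0$, define
$$w(o,a)=\big(\alpha\varphi_{G_i}(\beta R)-(\tau+\lambda_i)R\big)_+\,\mathbb I\{r\le R\}\in[0,W].$$
For a finitely supported vector $\mu\ge0$ on offers, let
$$M(\mu,A)=\max\Big\{\sum_{o,a}w(o,a)y_{oa}:\ y\ge0,\ \sum_a y_{oa}\le\mu(o),\ \sum_o y_{oa}\le1\Big\}.$$
This value is concave in $\mu$. For integral $\mu$, it is the weight of a maximum matching, and deleting one offer lowers it by at most $W$.

The *levels* of $A$ are the requirements of its tasks and the numbers $1+k/m\le b$ for integers $k\ge0$. Let $\mu$ be a sum of one pattern per worker, and obtain $\lfloor\mu\rfloor$ by rounding every offer down to a level of $A$. Rounding preserves compatibility with every task of $A$ and lowers each weight by at most $\bar\alpha\bar\beta/m$. Hence
$$M(\lfloor\mu\rfloor,A)\ge M(\mu,A)-C.\tag{3}$$

A *plan* assigns to each worker a distribution $p_i$ on patterns made of levels of $A$. We solve the linear program
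$$\mathbf{LP}(A):\qquad\max_{p_1,\dots,p_m}\ M\Big(\sum_i\mathbb E_{p_i}P,\ A\Big).$$
Its *budgeted* version also requires $\mathbb E_{p_i}|P|\le B_i$ for every worker and $\sum_i\mathbb E_{p_i}|P|\le B_0$.

### 4.3 Regular Spending

Fix $p_i$, and put $\bar x=\mathbb E_{p_i}|P|$. We write $p_i$ as a mixture of distributions that have at most two patterns and mean size $\bar x$.

Patterns of size $\bar x$ keep their probabilities. Each pair with $|P^-|<\bar x<|P^+|$ receives probability
$$\frac{p_i(P^-)\,p_i(P^+)\,(|P^+|-|P^-|)}{\mathbb E_{p_i}(|P|-\bar x)_+}.$$
Within the pair, $P^+$ has probability $\theta=(\bar x-|P^-|)/(|P^+|-|P^-|)$. Summing over partners recovers $p_i$.

The worker draws one component of this mixture and a uniform phase $\zeta\in[0,1)$. If the component is a single pattern, it proposes that pattern throughout. Otherwise, in its $s$-th slot it proposes $P^+$ if $\lfloor\zeta+s\theta\rfloor>\lfloor\zeta+(s-1)\theta\rfloor$, and $P^-$ if not. This is the regular sequence studied by Hajek [16].

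Each proposal $P_i^t$ has law $p_i$. Any $\ell$ consecutive slots contain fewer than $\ell\theta+1$ copies of $P^+$. So, for a budgeted plan and every interval $I$ of these slots,
$$\sum_{t\in I}|P_i^t|\le|I|B_i+b_i.\tag{4}$$

### 4.4 Worker Quality Learning

Suppose worker $i$ has $S_i$ observations before slot $t$, with empirical distribution function $\hat F_i$. To *refresh* the estimates, set
$$\epsilon_i=\min\Big\{1,\sqrt{2\log(2mt)/S_i}\Big\},\qquad G_i(q)=(\hat F_i(q)-\epsilon_i)_+\quad(q<1),$$
and $G_i(1)=1$. If $S_i=0$, take $\epsilon_i=1$ and let $G_i$ be the point mass at $1$.

### 4.5 Algorithm Design

**ALGORITHM 1: Frame-based scheduling.** Give each worker a credit $K_i=0$. Divide time into frames, with $k$ slots in frame $k$.

1. In the first slot of a frame, call the current task set $A^\circ$. Refresh the estimates, set $\lambda=0$, and solve the budgeted $\mathbf{LP}(A^\circ)$.
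2. Independently for each worker, draw a proposal sequence as in Section 4.3.
3. In each slot $t$ of the frame:
   - withdraw the proposal of every worker with $|P_i^t|>K_i+B_i$;
   - delete further offers, one at a time, until the total size is at most $B_0$;
   - find a maximum-weight matching of the remaining offers with $A_t$, and execute its pairs of positive weight;
   - set $K_i\leftarrow\min\{b_i,K_i+B_i-x_i^t\}$.

**ALGORITHM 2: Price-based scheduling, with parameter $V\ge1$.** In each slot $t$:

1. Refresh the estimates and set $\lambda_i=Q_i(t)/V+Q_0(t)/(mV)$.
2. Solve $\mathbf{LP}(A_t)$ without budget constraints, and draw the patterns independently from the plan.
3. Find a maximum-weight matching with $A_t$, and execute its pairs of positive weight.

The program $\mathbf{LP}(A)$ has size $(m+|A|)^{O(b)}$, and each estimate has at most $t$ atoms. Both algorithms therefore take polynomial time per slot for fixed $b$. Finite precision suffices, since rounding weights down to multiples of $1/m$ changes each matching value by at most $b$.

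## 5 Performance Analysis

We first prove that matching values are stable. We then bound the cost of learning and analyze the algorithms.

### 5.1 Stability of the Matching Value

Let $\Pi$ consist of the functions
$$\pi(\alpha,\beta,r)=\max\Big\{0,\ \max_{k:\,R_k\ge r}\big(\alpha\varphi_{H_k}(\beta R_k)-c_k\big)\Big\},$$
formed from finitely many distributions $H_k$ on $[0,1]$, sizes $R_k\in[1,b]$ and offsets $c_k\ge0$. This class has a countable pointwise dense subset, so the suprema below are measurable. Write
$$\pi(A)=\sum_{a\in A}\pi(a),\qquad d(A,A')=\sup_{\pi\in\Pi}|\pi(A)-\pi(A')|,$$
$$\pi^A(o)=\max\{0,\max_{a\in A}(w(o,a)-\pi(a))\}.$$

**Lemma 5.1.** *For all estimates, prices and $\mu$,*
$$M(\mu,A)=\min_{\pi\in\Pi}\Big[\sum_o\mu(o)\pi^A(o)+\pi(A)\Big],\qquad |M(\mu,A)-M(\mu,A')|\le d(A,A').$$

*Proof.* The dual program minimizes $\sum_o\mu(o)s(o)+\sum_av(a)$ over $s,v\ge0$ with $s(o)+v(a)\ge w(o,a)$. Every pair $(\pi^A,\pi)$ is feasible for it.

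Take an optimal $(s,v)$, and define on all tasks
$$\pi(a)=\max\{0,\max_{o:\,\mu(o)>0}(w(o,a)-s(o))\}.$$
Then $\pi\in\Pi$, $\pi\le v$ on $A$, and $\pi^A\le s$ on the support of $\mu$. This proves the formula and shows that $(s,\pi)$ is optimal for $A$. The pair $(s,\pi)$ is also feasible for $A'$, so $M(\mu,A')-M(\mu,A)\le\pi(A')-\pi(A)$. Exchange $A$ and $A'$ to finish. □

**Lemma 5.2.** *For any $N\ge1$ tasks and $0<\varepsilon\le1$, the restrictions of $\Pi$ to these tasks have an $\varepsilon$-cover in the maximum norm of size at most $\exp(C\varepsilon^{-2}\log(2N/\varepsilon))$.*

*Proof.* Let $z=(\alpha,\beta)$ range over the rectangle $Z=[0,\bar\alpha]\times[0,\bar\beta]$. Since $0\le\varphi_F'\le1$ and $-1\le\varphi_F''\le0$, the functions $z\mapsto\alpha\varphi_F(\beta R)$ have gradients and Hessians bounded by a constant $L$. For $\pi\in\Pi$, the function
$$f(z,r)=\pi(z,r)+L|z|^2/2$$
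is therefore nonnegative, convex in $z$, and nonincreasing in $r$. At each point it has a supporting plane in $z$ with bounded coefficients.

Round these coefficients so that the plane moves by at most $\varepsilon/4$ on $Z$, and lower it by $\varepsilon/4$. We obtain a fixed family of at most $C\varepsilon^{-3}$ affine functions with the following property. For every $(z,r)$, some member $\ell$ satisfies $\ell\le f(\cdot,r)$ on $Z$ and $\ell(z)\ge f(z,r)-\varepsilon/2$.

Scan the tasks $(z_k,r_k)$ in decreasing order of $r_k$. Maintain a function $g$ on $\mathbb R^2$, initially zero. If $g(z_k)<f(z_k,r_k)-\varepsilon$, replace $g$ by $\max\{g,\ell\}$, where $\ell$ is the member just described. Then record $g(z_k)$. By monotonicity in $r$, we always have $g\le f(\cdot,r_k)$ on $Z$. Thus each recorded value is within $\varepsilon$ of $f(z_k,r_k)$.

To count the updates, consider the Moreau envelope
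$$g^\circ(v)=\inf_{z\in\mathbb R^2}\big[g(z)+|v-z|^2/2\big].$$
It satisfies $0\le g^\circ\le g$ and never decreases during the scan. Suppose an update adds a plane $\ell$ of slope $p$. Before the update,
$$g^\circ(v)\le \ell(z_k)-\varepsilon/2+|v-z_k|^2/2.$$
After it,
$$g^\circ(v)\ge\ell(z_k)+p\cdot(v-z_k)-|p|^2/2.$$
The increase is at least $\varepsilon/2-|v-z_k-p|^2/2$. This is at least $\varepsilon/4$ on a disc about $z_k+p$ of area $\varepsilon$. All these discs lie in one fixed disc, on which $g\le C$ throughout. Integrating over that disc shows that there are at most $C\varepsilon^{-2}$ updates.

The recorded vector is determined by the list of updating pairs $(k,\ell)$. There are at most $(1+CN\varepsilon^{-3})^{C\varepsilon^{-2}}$ such lists. Subtracting $L|z_k|^2/2$ gives the cover. □

Let $\Delta=\mathbb E\,d(A,A')$, where $A$ and $A'$ are independent copies of a slot's task set.

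**Lemma 5.3.** *(a) For independent tasks, $\Delta\le C\sqrt n\log^{3/2}n$.*

*(b) Fix the weights and a task set $A$. If the patterns $P_1,\dots,P_m$ are independent and finitely supported, then*
$$\mathbb E\,M\Big(\sum_iP_i,A\Big)\ge M\Big(\sum_i\mathbb EP_i,A\Big)-C\sqrt m\log^{3/2}(m+|A|).$$

*Proof.* We use symmetrization and Dudley's inequality [17]. Let $\sigma_k$ be independent uniform signs, and let $\mathcal X\subseteq[-D,D]^K$ have maximum-norm covering numbers $\mathcal N(\varepsilon)$. For $0<\delta\le D$, the inequality bounds $\mathbb E\sup_{x\in\mathcal X}|\sum_k\sigma_kx_k|$ by an absolute constant times
$$D\sqrt K+\delta K+\sqrt K\int_\delta^D\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon.$$

Suppose each $\psi_k(\pi)\in[0,bW]$ is a $b$-Lipschitz function, in the maximum norm, of the values of $\pi$ on $N$ given tasks. Lemma 5.2 and the choice $\delta=K^{-1/2}$ give
$$\mathbb E\sup_{\pi\in\Pi}\Big|\sum_{k\le K}\sigma_k\psi_k(\pi)\Big|\le C\sqrt K\log^{3/2}(2+K+N).\tag{5}$$

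(a) For independent sources, exchanging the two outputs of any source preserves the law of $(A,A')$. Hence $\Delta\le2\,\mathbb E\sup_\pi|\sum_{a\in A}\sigma_a\pi(a)|$. For Poisson processes, given the union of $A$ and $A'$, its points are assigned to the two sets by independent fair coins. In either case, condition on the tasks and apply (5). Jensen's inequality finishes the proof, because $\sqrt x\log^{3/2}x$ is concave for $x\ge e^2$.

(b) Put $\psi_i(\pi)=\sum_{o\in P_i}\pi^A(o)$. By Lemma 5.1,
$$M\Big(\sum_i\mathbb EP_i,A\Big)-M\Big(\sum_iP_i,A\Big)\le\sup_\pi\sum_i\big(\mathbb E\psi_i(\pi)-\psi_i(\pi)\big).$$
Each $\psi_i$ has at most $b$ terms, and each term is $1$-Lipschitz in the values of $\pi$ on $A$. Symmetrize, condition on the patterns, and apply (5). □

### 5.2 Learning Analysis

Call a refresh *good* if $\|\hat F_i-F_i\|_\infty\le\epsilon_i$ for every worker with an observation. Let $\tilde U_t$ be the expected utility that the allocation executed in slot $t$ would have under the estimates $G_i$ then in force.

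**Lemma 5.4.** *For either algorithm, a refresh in slot $t$ is bad with probability at most $(2mt)^{-3}$. After a good refresh, $\varphi_{G_i}\ge\varphi_{F_i}$ for all $i$. Moreover,*
$$\sum_{t\le T}\mathbb E(\tilde U_t-U_t)\le Cm\sqrt{T\log(mT)}.$$

*Proof.* The decision in a slot is independent of that slot's qualities, so each worker's successive observations are i.i.d. The Dvoretzky–Kiefer–Wolfowitz inequality [18] bounds the probability of an error above $\epsilon$, with $S$ samples, by $2e^{-2S\epsilon^2}$. A union bound over workers and $S\le t$ proves the first claim.

After a good refresh, $F_i-2\epsilon_i\le G_i\le F_i$ on $[0,1)$. The identity
$$\varphi_F(x)=\int_0^1(1-F(q))\frac{x}{1+qx}\,dq$$
then gives $\varphi_{G_i}\ge\varphi_{F_i}$ and $\alpha(\varphi_{G_i}-\varphi_{F_i})(\beta R)\le2W\epsilon_i$.

Up to time $T$, refreshes are at most $D=\lceil\sqrt{2T}\rceil+1$ slots apart. In the $j$-th slot in which a worker is used, its estimate is thus based on at least $j-D$ observations. Its radii over these slots sum to at most $2D+4\sqrt{T\log(2mT)}$. It performs at most $b$ tasks per slot, which gives the stated bound for good refreshes.

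A refresh in slot $t$ stays in force for at most $t$ slots. Bad refreshes therefore contribute at most $\sum_tCmt(2mt)^{-3}\le C$. □

### 5.3 Constraint and Utility Analysis

**Theorem 5.5.** *On every sample path, Algorithm 1 satisfies (1), and for all $t$ and all workers $i$,*
$$\sum_{s\le t}x_i^s\le tB_i,\qquad Q_i(t)\le b_i,\qquad x_0^t\le B_0,\qquad Q_0(t)=0.$$

*Proof.* Constraint (1) and the claims about the platform hold by construction. Let $K_i(t)$ be the credit at the start of slot $t$. The withdrawal rule keeps it in $[0,b_i]$, and the update gives
$$\sum_{u=s}^t(x_i^u-B_i)\le K_i(s)-K_i(t+1).$$
Taking $s=1$ proves the first claim. The backlog $Q_i(t+1)$ is the largest of these sums over $s$, or zero, which proves the second. □

**Theorem 5.6.** *For identically distributed task sets and every $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{Gap}(T)\le3\Delta+C\sqrt m\log^{3/2}n+Cm\sqrt{\log(mT)/T}.$$
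*In particular, for independent tasks,*
$$\mathrm{Gap}(T)\le C\sqrt n\log^{3/2}n+Cm\sqrt{\log(mT)/T}.$$

*Proof.* Fix a frame. Let $M$ use its weights, and let $\Phi$ be the value of its plan.

*Step 1: the plan is nearly optimal.* Suppose the refresh is good. Apply any feasible rule to an independent task set $A'$, and let $\mu'$ be the offers with which it serves tasks. By Lemma 5.4, its expected utility given the allocation is at most $M(\mu',A')$. Lemma 5.1 and (3) give
$$M(\mu',A')\le M(\lfloor\mu'\rfloor,A^\circ)+C+d(A',A^\circ),$$
where we round to the levels of $A^\circ$. The laws of the rounded patterns form a budgeted plan. Average over $A'$ and the rule, and use concavity of $M$. We obtain
$$U_{OPT}\le\Phi+C+\mathbb E_{A'}d(A',A^\circ).$$
After a bad refresh, we still have $U_{OPT}\le\Phi+Cm$. Therefore
$$\mathbb E\Phi\ge U_{OPT}-C-\Delta-Cm\,\mathbb P(\text{bad}).\tag{6}$$

*Step 2: the proposals realize the plan.* Let $\mu_t=\sum_iP_i^t$. Given the history at the refresh, including $A^\circ$, the proposals in slot $t$ are independent with laws $p_i$. Apply Lemma 5.3(b) and Jensen's inequality, and then Lemma 5.1. The triangle inequality through an independent $A'$ gives $\mathbb Ed(A^\circ,A_t)\le2\Delta$. Hence
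$$\mathbb EM(\mu_t,A_t)\ge\mathbb E\Phi-C\sqrt m\log^{3/2}n-2\Delta.\tag{7}$$

*Step 3: few offers are deleted.* Every offer has size at least $1$. Given the plan, $\sum_i|P_i^t|$ has mean at most $B_0$ and variance at most $mb^2$. Enforcing the platform budget thus deletes at most $1+b\sqrt m$ offers per slot in expectation.

Suppose worker $i$ withdraws in slot $t$. We claim that its credit was below $b_i$ in every slot of the frame up to $t$. Otherwise, let $s\le t$ be the last such slot with $K_i(s)=b_i$. The credit is not truncated between $s$ and $t$, so (4) gives
$$K_i(t)+B_i-|P_i^t|\ge b_i+\sum_{u=s}^t(B_i-|P_i^u|)\ge0.$$
This contradicts the withdrawal.

So no truncation has occurred since the first slot $t_0$ of the frame. Let $X$ be the total size that this worker has withdrawn earlier in the frame. Then
$$0>K_i(t)+B_i-|P_i^t|\ge X+\sum_{u=t_0}^t(B_i-|P_i^u|)\ge X-b_i.$$
Applied to the last withdrawal, this shows that the worker withdraws total size less than $2b_i$ in the frame. There are $O(\sqrt T)$ frames, so at most $Cm\sqrt T$ offers are withdrawn in total.

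Finally, $\tilde U_t$ is at least $M(\mu_t,A_t)$ minus $W$ for each deleted or withdrawn offer. Sum (6) and (7) over slots and apply Lemma 5.4. The second bound follows from Lemma 5.3(a). □

**Theorem 5.7.** *For i.i.d. slots and $V\ge1$, Algorithm 2 satisfies (1) and (2). On every sample path, $Q_i(t)\le WV+b$ for each worker and $Q_0(t)\le m(WV+b)$. For every $T\ge1$,*
$$\mathrm{Gap}(T)\le C\Big(\frac mV+\sqrt m\log^{3/2}n+m\sqrt{\log(mT)/T}\Big).$$
*If the patterns are instead chosen to maximize the matching value exactly, the middle term disappears.*

*Proof.* A worker with $\lambda_i\ge W$ has only zero weights and spends nothing. This gives the queue bounds, which imply (2). Define
$$\Lambda(t)=\sum_{i\ge1}\frac{Q_i(t)^2}{2V}+\frac{Q_0(t)^2}{2mV},\qquad\Gamma(t)=\sum_{i\ge1}\frac{Q_i(t)B_i}{V}+\frac{Q_0(t)B_0}{mV}.$$
Squaring the queue recursions, as in [6], gives
$$\Lambda(t+1)-\Lambda(t)\le\sum_{i\ge1}\lambda_ix_i^t-\Gamma(t)+mb^2/V.\tag{8}$$

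Condition on the past, and suppose the refresh is good. Since $A_t$ is independent of the past, any feasible rule has $\mathbb E\sum_{i\ge1}\lambda_ix_i\le\Gamma(t)$. Thus the best choice of patterns has expected matching value at least $U_{OPT}-\Gamma(t)$. By (3) and Lemma 5.3(b), the algorithm loses at most $C\sqrt m\log^{3/2}n$ against that choice. Its matching value equals $\tilde U_t-\sum_{i\ge1}\lambda_ix_i^t$, and is nonnegative even after a bad refresh. Therefore
$$\mathbb E\Big[\tilde U_t-\sum_{i\ge1}\lambda_ix_i^t+\Gamma(t)\Big]\ge U_{OPT}-C\sqrt m\log^{3/2}n-Cm\,\mathbb P(\text{bad}).$$
Combine this with (8), sum over $t$, and use $\Lambda(T+1)\ge\Lambda(1)=0$ and Lemma 5.4. With exact maximization, neither (3) nor Lemma 5.3(b) is needed. □

## 6 Lower Bounds

### 6.1 Workers with Prescribed Preferences

All instances in this section use the same constants, with $\tau=\bar\alpha=2$ and $b=20$. Let $F_0$ be uniform on $\{0,1/7,\dots,1\}$, and write $\varphi_0=\varphi_{F_0}$. Fix distinct positive integers $\xi_0,\dots,\xi_3$ with $\varphi_0(\xi_c)\ge100$, and let $\bar\beta=1+\max_c\xi_c$.

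The *position* of a task is $u=(\alpha,\xi)$, where $\xi=\beta r$. Put $\bar u_c=(1,\xi_c)$ and $D_0=\{\bar u_0\}$. For $c=1,2,3$, let $D_c=\bar u_c+[-\eta,\eta]^2$.

**Lemma 6.1.** *For a sufficiently small fixed rational $\eta>0$, the following holds. For any targets $u_c\in D_c$ $(c=1,2,3)$, there is a distribution $F$ on $\{0,1/7,\dots,1\}$ such that*
$$s(u)=\alpha(\varphi_F-\varphi_0)(\xi)-|u-\bar u_c|^2/2\qquad(u\in D_c,\ 0\le c\le3)$$
*satisfies:*

1. *$|s|\le1/100$;*
2. *$s(u)\le s(u_c)-|u-u_c|^2/4$ on $D_c$, for $c=1,2,3$;*
3. *$s(\bar u_0)=s(u_1)+s(u_2)+s(u_3)$.*

*Proof.* Move a signed mass $p_l$ from $0$ to $l/7$, for $1\le l\le7$. Then $h=\varphi_F-\varphi_0$ equals $\sum_lp_l\log(1+l\xi/7)$. Write $u_c=(\alpha_c,\xi_c')$, and impose
$$h(\xi_c')=\alpha_c-1,\qquad h'(\xi_c')=(\xi_c'-\xi_c)/\alpha_c\qquad(c=1,2,3),$$
$$h(\xi_0)=\sum_{c=1}^3\big(\alpha_c(\alpha_c-1)-|u_c-\bar u_c|^2/2\big).$$
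These are seven linear equations in $p$, with right-hand sides $O(\eta)$. They make each $u_c$ a critical point of $s$, and they give property 3.

The system is nonsingular at $\eta=0$. Indeed, a homogeneous solution $h$ vanishes at $0$ and $\xi_0$ and has double zeros at $\xi_1,\xi_2,\xi_3$. By Rolle's theorem, $h'$ has seven positive zeros. But $h'=\sum_lp_l/(\xi+7/l)$ has a numerator of degree at most six and distinct possible poles, so $p=0$.

By continuity, $p=O(\eta)$ uniformly in the targets. For small $\eta$, the masses define a distribution, property 1 holds, and the Hessian of $s$ is at most $-I/2$ on each square. This gives property 2. □

For a task with position $u\in D_c$, set
$$\kappa(a)=\alpha\varphi_0(\xi)+|u-\bar u_c|^2/2-3r.$$
For small $\eta$, we have $\kappa(a)\ge1$. A worker with function $s_i$ who serves this task with $R=r$ yields expected utility
$$\kappa(a)+s_i(u)+r.\tag{9}$$
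A larger $R$ cannot help, because the marginal profit is at most $\alpha/R\le\tau$.

### 6.2 The Cost of a Small Backlog

**Theorem 6.2.** *There is a constant $c>0$ with the following property. For every $m=g^4$, with $g\ge2$ an integer, there is an instance with i.i.d. slots, independent tasks and at most $m$ tasks per slot, in which every policy satisfying (1), (2) and*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_{i\ge1}\mathbb EQ_i(t)\le mV,\qquad V\ge1,$$
*has $\liminf_T\mathrm{Gap}(T)\ge c\sqrt m/V$. This holds even if the policy knows the $F_i$ and all future tasks. If tasks within a slot may be correlated, the bound becomes $cm/V$.*

*Proof.* Take a $g\times g$ grid of spacing $\eta/g$ in $D_1$, and the requirements $1+k/(2g^2)$ for $1\le k\le g^2$. Each combination defines a task $a_i$, with position $u_i$ and requirement $r_i$. In each slot, every task arrives independently with probability $1/2$.

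Worker $i$, the *owner* of $a_i$, comes from Lemma 6.1 with targets $u_i,\bar u_2,\bar u_3$. Let $b_i=r_i$, $B_i=r_i/2$ and $B_0=mb$. Since $b_i<2$, a worker serves at most one task per slot.

Set $\lambda_i=(s_i(u_i)+r_i-1/2)/r_i$, which lies in $[0,3/4]$. If worker $i$ serves $a_j$, then $r_j\le r_i$. By (9), the expected utility minus $\lambda_iR$ is at most
$$\kappa(a_j)+\tfrac12+\big[s_i(u_j)-s_i(u_i)-(1-\lambda_i)(r_i-r_j)\big].$$
The bracket is zero for $j=i$. Otherwise it is at most $-\varepsilon$, where $\varepsilon=\eta^2/(8g^2)$.

Let $Z_t$ count the tasks that arrive in slot $t$ and are not served by their owners. Then
$$\mathbb EU_t\le\tfrac12\sum_j\big(\kappa(a_j)+\tfrac12\big)+\sum_i\lambda_i\mathbb Ex_i^t-\varepsilon\,\mathbb EZ_t.$$
Letting every owner serve its task is a feasible rule, with utility $\frac12\sum_j(\kappa(a_j)+\frac12)+\sum_i\lambda_iB_i$. By (2),
$$\liminf_T\mathrm{Gap}(T)\ge\varepsilon\liminf_T\frac1T\sum_{t\le T}\mathbb EZ_t.$$

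Consider a window of $\ell$ slots ending at $t$. Worker $i$ serves at most $\ell/2+Q_i(t+1)$ tasks in it. Its own task arrives $X$ times, where $X$ is binomial with parameters $\ell$ and $1/2$. Khintchine's inequality gives $\mathbb E(X-\ell/2)_+\ge\sqrt\ell/6$. The worker therefore misses its task at least $\sqrt\ell/6-\mathbb EQ_i(t+1)$ times in expectation.

Sum over workers and windows, noting that each slot lies in at most $\ell$ windows. With $\ell=\lceil144V^2\rceil$,
$$\liminf_T\frac1T\sum_{t\le T}\mathbb EZ_t\ge\frac m\ell\Big(\frac{\sqrt\ell}6-V\Big)\ge\frac m{145V}.$$
Since $\varepsilon=\eta^2/(8\sqrt m)$, the first claim follows.

For correlated tasks, take $m$ workers with $F_i=F_0$, $b_i=1$ and $B_i=1/2$. With probability $1/2$, a slot contains $m$ copies of the task with position $\bar u_1$ and requirement $1$. Otherwise it is empty. Serving all tasks is feasible, and each unserved task loses at least $1$. Let $Z_t$ count the workers that serve no task in a nonempty slot, and apply the same window bound. □

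### 6.3 The Cost of Efficient Computation

We start from a reduction from three-dimensional matching with dummy items, in the style of Chekuri and Khanna [13]. We pack many copies of it into the fixed parameter ranges using Behrend's sets [19], an idea familiar from Ruzsa and Szemerédi [20].

**Theorem 6.3.** *For every $\delta\in(0,1/2)$, it is NP-hard to approximate $U_{OPT}$ within additive error $m^{1/2-\delta}$. This holds with known $F_i$, a fixed set of at most $3m$ tasks, and non-binding long-term budgets. Consequently, unless NP = RP, no polynomial-time scheduler guarantees $\mathrm{Gap}(T)\le m^{1/2-\delta}$ at a horizon $T$ polynomial in $m$, whatever its backlog.*

*Proof.* Take an instance of three-dimensional matching with three sets of $\nu$ elements and $E\ge\nu$ triples. Deciding whether it has a perfect matching is NP-complete [21].

*Layers.* Fix an even $k\ge2/\delta$, and let $g=(3v)^{k/2}$ for a large integer $v$. Some sphere about the origin contains at least $v^{k-2}/k$ points of $\{0,\dots,v-1\}^k$. Read these points as integers in base $3v$. We obtain a set $\mathcal B\subseteq\{0,\dots,g^2-1\}$ of *layers*, with $|\mathcal B|\ge c_kg^{2-4/k}$ for a constant $c_k>0$. Adding three layers produces no carries, and balls are strictly convex. Thus
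$$l_1+l_2+l_3=3l\ \text{ in }\mathcal B\quad\Longrightarrow\quad l_1=l_2=l_3=l.\tag{10}$$

*Construction.* Let $\gamma=1/(100g^2)$ and $(\rho_1,\rho_2,\rho_3)=(4,6,9)$. In each layer $l$, make $\lfloor g^2/\nu\rfloor$ copies of the instance, as follows.

- An element of the $c$-th set becomes a task with requirement $\rho_c+\gamma l$. Its position lies on a $g\times g$ grid of spacing $\eta/g$ in $D_c$, and is shared with no other task of that layer.
- Each copy has $E-\nu$ dummy tasks, with position $\bar u_0$ and requirement $19+3\gamma l$.
- Each triple becomes a worker with $B_i=b_i=19+3\gamma l$, whose targets are the positions of its three elements.

Take $B_0=mb$. There are $J=|\mathcal B|\lfloor g^2/\nu\rfloor$ copies, $m=EJ$ workers, and $(E+2\nu)J\le3m$ tasks.

*Bundles.* Define the surplus of a worker's bundle of served tasks as $\sum(s_i(u)+r)$, and put $v_i=b_i+s_i(\bar u_0)$. The base size of a task is the integer part of its requirement. A feasible bundle has at most four tasks, and its base sizes sum to at most $19$.

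If they sum to at most $18$, the surplus is at most $18.08$, while $v_i\ge18.99$. If they sum to $19$, the bundle is either one dummy or one element from each set. A dummy gives surplus at most $v_i$, with equality for a dummy of the worker's own layer.

For three elements at positions $u_1',u_2',u_3'$, Lemma 6.1 shows that the surplus falls short of $v_i$ by at least
$$\Big(b_i-\sum r\Big)+\frac14\sum_c|u_c'-u_c|^2.$$
The worker's own three elements give surplus exactly $v_i$. By (10), any other three elements give a shortfall of at least $\varepsilon=\min\{\gamma,\eta^2/(4g^2)\}$.

*Separation.* Let $\Theta=\sum_a\kappa(a)+\sum_iv_i$. By (9), the utility of an allocation is at most $\Theta$, minus $\kappa(a)$ for each unserved task, minus the workers' shortfalls.

If there is a perfect matching, its workers take their own elements in every copy, and the others take the dummies. Then $U_{OPT}=\Theta$.

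Otherwise, every copy has an element that is not held by a worker serving exactly its own triple. This element is either unserved or held by a worker with shortfall at least $\varepsilon$. A worker holds at most four tasks, so $U_{OPT}\le\Theta-\varepsilon J/4$.

For $g^2\ge\nu$ and a constant $c_k'>0$,
$$\varepsilon J/4\ge c_k'g^{2-2\delta}/\nu,\qquad m^{1/2-\delta}\le\sqrt E\,g^{2-4\delta}.$$
Choosing $g$ polynomially large in $E$ makes the first quantity at least ten times the second. The probabilities in Lemma 6.1 and the threshold $\Theta$ can be computed to $O(\log m)$ bits so that every value changes by less than $1/10$. The reduction therefore runs in polynomial time.

Finally, simulate a scheduler with the stated guarantee, and evaluate the expected utility of each allocation it produces. None exceeds $U_{OPT}$. By Markov's inequality, with probability at least $2/3$ one of them is within $3m^{1/2-\delta}$ of $U_{OPT}$. This detects a perfect matching with one-sided error. □

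## 7 Conclusion

In this article, we studied online worker scheduling with unknown quality, fixed parameter ranges and $O(m)$ expected tasks per slot. For independent tasks, a polynomial-time algorithm attains gap $\tilde O(\sqrt m)$ with constant backlog. In the worst case, the exponent cannot be lowered by more computation at constant backlog. Unless NP = RP, it also cannot be lowered by more backlog in polynomial time. For correlated tasks in i.i.d. slots, the additional term $m/V$ is necessary and sufficient.

Some questions remain. With unlimited computation, i.i.d. slots and independent tasks, our bounds for a growing backlog $V$ are $\Omega(\sqrt m/V)$ and $\min\{\tilde O(\sqrt m),O(m/V)\}$, which do not match. Our lower bounds for independent tasks use independent sources, and we have not proved them for Poisson arrivals. The exponent of the running time grows with $b$, and we have not evaluated the algorithms experimentally.
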